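# More Data Can Hurt a Random Forest: Limiting Error Moments for Fixed-Height Trees on Many Weak Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract** A random decision tree splits on an attribute chosen blindly, while a random forest takes the best of $m$ candidates. We determine the limit of every moment of the generalization error of both ensembles, for two equally likely classes described by $d$ weak, conditionally independent, symmetric binary attributes of unequal strengths. The sample size $N$ is superlinear and at most polynomial in $d$, and $m=O(\log d)$. The trees are sufficiently numerous and have a fixed height, with leaves of size between $d^{\epsilon}$ and $d^{1-\epsilon}$. For class-balanced samples and a fixed leaf size, random decision trees attain the Bayes error throughout this range. For every fixed $m\ge2$, the limiting error strictly increases with $\log N/\log d$. With Breiman's choice $m=\lfloor\log_2d+1\rfloor$, the forest attains the Bayes error at $N\asymp d\log d$ and has error $1/2$ at $N=d^\alpha$ for every $\alpha>1$. For i.i.d. samples the same limits hold when $\alpha>2$. At $N\asymp d^2/\log^2d$, for i.i.d. samples and fixed $m$, the variance of the error does not vanish.

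**Keywords** random forests, random decision trees, moments, learning curves

## 1 Introduction

Ensembles of random decision trees were proposed by Fan et al. [3], who asked whether a random model could be better than an optimized one. They are the case $m=1$ of the random forest [4]. One way to compare such methods is through the moments of their generalization error over all training sets of size $N$. These moments were characterized for single random trees in [2] and bounded for ensembles by Dhurandhar [1]. That paper leaves two problems open: its bound deteriorates with the dimension, and it does not cover splits selected by Gini or information gain.

We address both problems for data with many weak, conditionally independent inputs, the kind of data on which Breiman tested forests in [4, Section 9]. We obtain limits rather than bounds, and they show that greedy selection makes the learning curve go up. A forest can be asymptotically optimal with a small sample and no better than a coin with a larger sample from the same distribution. The ensemble of random decision trees does not deteriorate in this way.

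Consistency of greedy forests is known under additivity or impurity decrease conditions [5–7]. Known failures come from specially arranged distributions [8], from the subsampling rate [9], or from having far more attributes than examples [10]. More data is known to hurt linear regression near interpolation [13], whereas the experiments in [14], which vary model size, find no double descent in forests.

The closest works are [11] and [12]. Mei, Fan and Lv [11] expand the squared error of forests in a sparse linear model, including binary attributes, but exclude splits that depend on the sample. Mentch and Zhou [12] explain attribute sampling as shrinkage according to how often an attribute is used. That idea underlies our formula. The effect of $N$, however, arises from the passage between sample-driven and population-driven splits within one tree, which neither work analyzes. The sensitivity of high-dimensional classifiers to class imbalance, which we also quantify, was observed empirically in [15].

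Section 2 describes the ensembles and the distribution. Section 3 states and proves the main result. Section 4 derives the learning curves, and Section 5 discusses limitations.

## 2 Preliminaries

We first specify the algorithm, then the data, and then some conventions.

### 2.1 The Ensembles

Each of $T$ trees is built independently, either on the whole training set or on a bootstrap sample of size $N$. The *weight* of a training row is its multiplicity in the tree's sample.

A node of depth less than $h$ draws $m$ distinct attributes uniformly from those not used by its ancestors. It splits on the one with the largest Gini gain, preferring the earlier draw in a tie. Information gain may be used instead. A leaf votes the sign of its weighted label sum. We write $F_T(x)$ for the average vote and $\zeta=\operatorname{sign}F_T$ for the classifier, with ties resolved arbitrarily. Taking $m=1$ without the bootstrap gives the ensemble of [1].

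The generalization error $GE(\zeta)$ is the probability of misclassifying a new example, given the training set and the trees.

### 2.2 Many Weak Attributes

Fix $K\ge1$, $\epsilon>0$ and a strength profile $\vartheta:[0,1]\to[0,K]$ satisfying

$$(u'-u)/K\le\vartheta(u')-\vartheta(u)\le K(u'-u)\qquad(u<u').$$

The label $Y$ is uniform on $\{\pm1\}$. Given $Y$, the attributes $X_1,\dots,X_d\in\{\pm1\}$ are independent, with

$$E[X_j\mid Y]=Y\vartheta(j/d)/\sqrt d .$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, and put $\Delta=\|\vartheta\|^2$. By the central limit theorem for the log-likelihood ratio, the Bayes error tends to $\Phi(-\sqrt\Delta)$, where $\Phi$ is the standard normal distribution function.

The training set is either *i.i.d.* or *balanced*, meaning that $N/2$ examples are drawn from each class. Its mean label is $\bar Y$. The nominal size of a node at depth $t$ is $N_t=N2^{-t}$. We let $d\to\infty$ subject to

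$$N/d\to\infty,\quad N\le d^K,\quad d^\epsilon\le N_h\le d^{1-\epsilon},\quad m\le K\ln d,\quad T\ge d^2/N_h. \tag{1}$$

In particular, $h\asymp\log d$.

### 2.3 Conventions

Constants $C$ depend only on $K$, $\epsilon$ and $\vartheta$. The notation $\tilde O$ hides a power of $\log d$, and "w.o.p." means with probability $1-O(d^{-r})$ for every $r$. The letters $G,G',G_c$ denote independent standard normal variables, $U$ is uniform on $[0,1]$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

We use the theorem of Komlós, Major and Tusnády (KMT) [17]. The empirical distribution function $H_n$ of $n$ independent uniform variables can be coupled with a Brownian bridge $\mathbb B$ so that, for an absolute constant $C$ and all $s>0$,

$$P\Big[\sup_u\big|n(H_n(u)-u)-\sqrt n\,\mathbb B(u)\big|>C\ln n+s\Big]\le Ce^{-s/C}.$$

Thus binomial and multinomial counts with $n\le N$ trials are w.o.p. within $\tilde O(1)$ of Gaussian variables with the same means and covariances.

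## 3 Characterizing the Ensembles

In this section we explain why a direct approximation fails, state the result, and derive it.

### 3.1 The Difficulty

A path reads only $h$ attributes, so every tree has error $1/2+O(h/\sqrt d)$. We will see that the informative part of the average vote has size $\sqrt{N_h}/d$, up to logarithms. A normal approximation to the counts in a leaf has error of order $N_h^{-1/2}$, which is polynomially larger. In addition, the leaf is selected using the same labels that determine its vote. We therefore have to show that the approximation errors cancel.

### 3.2 Main Result

Let $e_m$ be the expected maximum of the squares of $m$ independent standard normal variables. Define

$$\lambda=\frac{\log_2(N/d)}{h},\qquad \psi(u)=\vartheta(u)\big[\lambda\,mu^{m-1}+(1-\lambda)\,e_m\big],\qquad \beta=\frac{d\,\bar Y}{h}. \tag{2}$$

Put $\omega=d/(h\sqrt N)$ for i.i.d. samples and $\omega=0$ for balanced samples.

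**Theorem 1** *For the distribution of Section 2.2 and under (1), with either gain and with or without the bootstrap, $GE(\zeta)-\mathcal E(\beta)\to0$ in probability, where*

$$\mathcal E(\beta)=\frac12\Phi\Big(\frac{\beta-\langle\vartheta,\psi\rangle}{\|\psi\|}\Big)+\frac12\Phi\Big(\frac{-\beta-\langle\vartheta,\psi\rangle}{\|\psi\|}\Big).$$

*Consequently, for every fixed integer $p\ge1$,*

$$E\big[GE(\zeta)^p\big]=E\big[\mathcal E(\omega G)^p\big]+o(1).$$

This follows from a description of the classifier itself.

**Theorem 2** *Under the same assumptions there are deterministic numbers $\kappa>0$ such that, for a test input $X$,*

$$\frac{\sqrt d}{\kappa h}\,F_T(X)=\beta+\frac1{\sqrt d}\sum_{j=1}^d\psi(j/d)X_j+o_P(\|\psi\|+\omega). \tag{3}$$

The optimal linear classifier has weights asymptotically proportional to $\vartheta$. In a node with far fewer than $d$ rows, sampling noise decides the split. All attributes are then used about equally often, and the level contributes the correct weights $e_m\vartheta$. In a node with far more than $d$ rows, the strongest candidate wins, and the level contributes the distorted weights $mu^{m-1}\vartheta(u)$. The fraction of levels of the second kind is $\lambda$, and it grows with $N$.

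Since $e_m\ge1$ and $\vartheta$ is increasing, $\langle\vartheta,\psi\rangle\ge\Delta$. Hence $\|\psi\|\ge\sqrt\Delta$.

### 3.3 Derivation

The derivation has three elements.

1. We replace the path of the test input by a Gaussian path, one level at a time, as in Lindeberg's method. Errors made deep in the tree nearly cancel because the path forgets its starting state.
2. We evaluate the contribution of each level of the Gaussian path.
3. We project the average vote onto single attributes. Hájek projection onto training rows is standard for forests [16]; here it is applied to columns.

Until the end of the proof of Theorem 2, fix the training labels with $|\bar Y|\le\ln d/\sqrt N$, which holds w.o.p. Put $b=\sqrt d\,\bar Y$, and let the test input $x$ be uniform on $\{\pm1\}^d$.

**The ideal path:** The vote at $x$ depends on the attributes only through the independent columns $A_j=(x_jX_{ij})_{i\le N}$. Splitting on $j$ retains the rows with $A_{ij}=1$. Given $x_j$, the entries of $A_j$ are independent with means $Y_i\theta/\sqrt d$, where $\theta=x_j\vartheta(j/d)$.

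The path has $k=mh$ *slots* for candidates, $m$ at each level. In the *ideal path*, every slot receives an independent column with $\theta=\pm\vartheta(\lceil dU\rceil/d)$, the sign being fair.

At most one slot may instead be *tagged*. It then holds a prescribed column $A$, which we require to be *regular*: each of the four values of $(Y_i,A_i)$ occurs a number of times within $KN/(4\sqrt d)+3\sqrt N\ln d$ of $N/4$. Every $A_j$ is regular w.o.p. Row $i$ carries the tag $A_i$ down to the tagged level, after which the tags are redrawn once as fair signs. If no slot is tagged, the tags are fair signs from the start.

A *cell* $c=(y,a,w)$ consists of a label, a tag and a positive weight. The *state* $\mathbf n=(n_c)$ counts the rows of the current node in each cell. The states form a Markov chain. Its transitions commute with the *swap* $(y,a,w)\mapsto(-y,a,w)$, because $\theta$ is symmetric. A function of the state is *odd* if the swap negates it.

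Let $p_w=e^{-1}/w!$ with the bootstrap and $p_w=\mathbf 1\{w=1\}$ without it. At depth $t$, put $\bar n_c=N_tp_w/4$. A state is *typical* if no weight exceeds $\ln d$ and

$$|n_c-\bar n_c|\le(\ln d)^3\sqrt{1+\bar n_c}+2K(t+1)\bar n_c/\sqrt d\quad\text{for all }c. \tag{4}$$

If a candidate retains $B_c$ rows of cell $c$, define

$$(M_t,Z_t)=\frac{\sqrt d}{N_t}\sum_c wy\,(1,a)\,n_c,\qquad (S,S')=\frac{\sqrt d}{N_t}\sum_c wy\,(1,a)\,(2B_c-n_c).$$

We call $S$ the candidate's *score*. For the winner, $M_{t+1}=M_t+S$, and before the tagged level $Z_{t+1}=Z_t+S'$. The tagged slot has score $Z_t$. The vote is $\operatorname{sign}M_h$.

**The Gaussian path:** Let $\rho=2$ with the bootstrap and $\rho=1$ without it. Set

$$v_t=\rho d/N_t=\rho\,2^{t-\lambda h},\qquad\sigma_t=\sqrt{1+v_t},\qquad\delta_t=\sigma_t/\sqrt d\asymp\min(N_t,d)^{-1/2}.$$

The *Gaussian path* with parameter $z$ starts at

$$(M_0,Z_0)=(b,z)+\sqrt{v_0-d/N}\,(G,G').$$

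Each untagged slot at level $t$ receives an independent pair

$$(S,S')=(\theta+\sqrt{v_t}\,G,\ \sqrt{v_t}\,G'),\qquad\theta=\pm\vartheta(U).$$

The tagged slot has score $Z_t$. The largest $|S|$ wins, and the updates and the vote are as above. Since $\theta$ has a bounded density, an untagged score has density at most $C/\sigma_t$.

**Lemma 1** *The root state is typical w.o.p. From a typical state at depth $t$, the following hold w.o.p., under a suitable coupling.*

*(a) The next state is typical.*

*(b) The pairs $(S,S')$ of the untagged slots are within $\tilde O(\sigma_t\delta_t)$ of Gaussian pairs as above.*

*(c) Every slot satisfies $\sqrt{2d\cdot\mathrm{gain}}=|S|+\tilde O(\sigma_t\delta_t)$.*

*Proof* Bootstrap weights are independent Poisson variables conditioned on an event of probability at least $1/(C\sqrt N)$. The claim about the root therefore follows from Bernstein's inequality and the Poisson tail bound.

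For an untagged slot, the $B_c$ are independent $\mathrm{Bin}\big(n_c,(1+y\theta/\sqrt d)/2\big)$ variables given $\theta$. Hence w.o.p., for all such slots and all cells,

$$|B_c-n_c/2|\le Kn_c/(2\sqrt d)+\sqrt{n_c}\ln d .$$

This preserves (4), because $n_c\le C(\ln d)^3(1+\bar n_c)$ and $\frac12\sqrt{1+\bar n_c}\le2^{-1/2}\sqrt{1+\bar n_c/2}$. At the tagged level, a new count is a binomial half of one old count or, up to the same bias, a binomial quarter of the sum of two. The same estimate applies, proving (a).

By KMT and (4),

$$2B_c-n_c=y\theta n_c/\sqrt d+\sqrt{\bar n_c}\,G_c+\tilde O\big(1+\sqrt{\bar n_c/d}\big).$$

Sum over the $O(\log d)$ cells. We have $\sum wn_c=N_t(1+\tilde O(\delta_t))$, $\sum wa\,n_c=\tilde O(N_t\delta_t)$ and $\sum_w w^2p_w=\rho$, and weights above $\ln d$ contribute negligibly. The two Gaussian sums are independent because $\bar n_c$ does not depend on $a$. Rounding $U$ costs $O(1/d)$. This proves (b).

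For (c), let $\bar y$, $\bar a$ and $\overline{ya}$ be the weighted node averages of the label, the candidate's entry and their product. All three are $\tilde O(\delta_t)$. The Gini gain is

$$\frac{(\overline{ya}-\bar y\bar a)^2}{2(1-\bar a^2)}.$$

By Taylor expansion, the information gain in nats equals this times $1+\tilde O(\delta_t)$. Finally, $\sqrt d\,\overline{ya}=S(1+\tilde O(\delta_t))$. ∎

Any two slots include an untagged one. Thus, from a typical state,

$$P[\text{two absolute scores at level }t\text{ are within }\eta]=\tilde O(\eta/\sigma_t+\delta_t). \tag{5}$$

**Forgetting the starting state:** The next lemma supplies the cancellation.

**Lemma 2** *Let $\mathbf n,\mathbf n'$ be typical states at depth $s$ with $|n_c-n_c'|=\tilde O(\sqrt{1+\bar n_c})$ for all $c$. If $t>s$ and no level in $[s,t)$ is tagged, the laws of the two chains at depth $t$ are within total variation distance $\tilde O(\sqrt{N_t/N_s}+\delta_t)$.*

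*Proof* In each cell, regard $\min(n_c,n'_c)$ rows as common to the two chains and the others as extra. Use the same $\theta$ for corresponding slots. At levels before $t-1$, also give the common rows the same entries in both chains.

Consider the reference path that always selects the largest absolute score computed from the common rows alone. It ignores the extra rows, so each of them survives to depth $r$ with probability at most $C2^{s-r}$. These survivals are independent given the common rows and the values of $\theta$. The number of surviving extra rows is therefore w.o.p. at most

$$L=\tilde O(1+N_r/\sqrt{N_s}).$$

By Hoeffding's inequality, they change any score by at most

$$\frac{\sqrt d}{N_r}\,\tilde O\big(\sqrt L+L/\sqrt d\big)=\sigma_r\,\tilde O\big(N_s^{-1/4}+\delta_r\big)$$

w.o.p. By Lemma 1(c) and (5), both chains follow the reference path to depth $t-1$, except with probability $\tilde O(N_s^{-1/4}+\delta_t)$. This is small enough, since $N_s^{-1/4}$ is the geometric mean of $\sqrt{N_t/N_s}$ and $N_t^{-1/2}$.

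At level $r=t-1$, couple $B_c$ and $B_c'$ maximally for every slot and cell. For $p\in[1/4,3/4]$, the distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n+1,p)$ is at most $C/\sqrt{1+n}$. Let $\bar n_c$ now refer to depth $r$. Typical counts satisfy $1+\bar n_c=\tilde O(1+n_c)$, and the expected number of extra rows in cell $c$ is

$$\tilde O\big(2^{s-r}\sqrt{1+2^{r-s}\bar n_c}\big)=\tilde O\big(2^{(s-r)/2}\sqrt{1+\bar n_c}\big).$$

All these couplings therefore succeed except with probability $\tilde O(\sqrt{N_t/N_s})$.

When they succeed, corresponding scores differ by $\tilde O(\sqrt d\,L/N_r)=\sigma_r\tilde O(\sqrt{N_r/N_s}+\delta_r)$. By Lemma 1(c) and (5), the same slot wins in both chains, up to the asserted probability. The new states are then equal. ∎

Let $t_0=\lfloor\log_2(N/d)\rfloor$, so that $N_{t_0}\asymp d$. From depth $t_0$ onwards, any two typical states satisfy the closeness hypothesis of Lemma 2.

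For $t_0\le t\le h$, divide $[t_0,t)$ into the tagged level, if it lies there, and blocks $[s,s')$ with $N_{s'}\ge\sqrt{N_s}$. Boundedly many blocks suffice because $N_h\ge d^\epsilon$. On each block, Lemma 2 gives the bound $\tilde O(\sqrt{N_{s'}/N_s})$. Attempting the coupling on successive blocks multiplies these bounds, and skipping the tagged level costs a constant factor. Chains started from any two typical states at depth $t_0$ are therefore within distance

$$\tilde O\big(\sqrt{N_t/d}\big)\quad\text{at depth }t. \tag{6}$$

**Lemma 3** *The expected votes of the ideal and Gaussian paths differ by $\tilde O(d^{-1/2})$ in each of the following cases.*

*(a) They start at a depth $s\le t_0$, from a typical state and from its pair $(M_s,Z_s)$, respectively.*

*(b) They start before the weights are drawn, with a regular tagged column $A$ and with $z=\frac{\sqrt d}{N}\sum_iY_iA_i+\tilde O(d^{-1/2})$.*

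*Proof* Let $V_t(M,Z)$ be the expected vote of the Gaussian path from depth $t$. For the ideal chain, define

$$D_t(\mathbf n)=E[V_{t+1}(M_{t+1},Z_{t+1})\mid\mathbf n]-V_t(M_t,Z_t).$$

This function is odd, and the difference in (a) equals $\sum_{t\ge s}ED_t$.

We first show that $D_t=\tilde O(\delta_t)$ on typical states. Couple one ideal step with one Gaussian step by Lemma 1, with error $\eta=\tilde O(\sigma_t\delta_t)$. Continue both with the same Gaussian variables. Outside a negligible event, the votes can differ only if one of the following occurs in the wholly Gaussian run:

- two absolute scores are within $C\eta$ at level $t$ or at a later tagged level;
- $|M_h|\le C\eta$.

The first event has probability $\tilde O(\eta/\sigma_t)$. So does the second when the last winner is untagged, by a union bound over the last $m$ slots. Suppose the last winner is tagged. If $t<h-1$, then $M_{h-1}+Z_{h-1}$ contains an independent normal summand of variance $v_{h-2}$, which gives the same bound. If $t=h-1$, the tagged increment has no error, so the second event can be ignored. This proves the claim.

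For $t\le t_0$ we have $\delta_t=O(d^{-1/2})$. For $t>t_0$, compare the chain started at its depth-$t_0$ state with the chain started at the swap of that state. The two expectations of $D_t$ are opposite. Hence (6) gives

$$|ED_t|=\tilde O\big(\delta_t\sqrt{N_t/d}\big)=\tilde O(d^{-1/2}).$$

Summing over the levels proves (a).

For (b), the bootstrap totals of the four label and tag combinations are multinomial, with probabilities $1/4+\tilde O(d^{-1/2})$. KMT couples the two versions of $(M_0,Z_0)$ within $\tilde O(d^{-1/2})$. Without the bootstrap this is immediate. The perturbation argument above shows that the expected Gaussian vote changes by $\tilde O(d^{-1/2})$. Now apply (a). ∎

**Evaluating the Gaussian path:** Take $b=0$ for the following definitions. Let $S_t=\theta+\sqrt{v_t}G$, and let $S_t^*$ be the one of largest absolute value among $m$ independent copies. The density of $S_t^*$ relative to $S_t$ is

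$$q_t(u)=m\,P[|S_t|<|u|]^{m-1}.$$

With $\tau=\sqrt{2\ln(2m)}$, we have $\|S_t^*\|_2\le C\tau\sigma_t$. Let $R=M_0+\sum_{t<h}S_t^*$, with independent summands, and let $f$ be its density. Define

$$\kappa=2f(0),\qquad\Lambda_t(u)=E\operatorname{sign}(u+R-S_t^*),\qquad\sigma=\sqrt{v_{h-1}}\asymp\sqrt{d/N_h}.$$

**Lemma 4** *We have $m^{-1/10}/C\le\kappa\sigma\le C\tau$. Each $\Lambda_t$ is odd and $Cm^{1/8}\kappa$-Lipschitz. For $t<h-1$,*

$$|\Lambda_t(u)-\kappa u|\le Cm^3\kappa\,|u|\,(|u|+\sigma_t)/\sigma. \tag{7}$$

*Proof* For $t\in\{h-2,h-1\}$, let $g$ be the density of $S_t/\sqrt{v_t}$ and let $\bar H$ be the tail function of its absolute value. The density of $S_t^*/\sqrt{v_t}$ is $mg(1-\bar H)^{m-1}$.

Normal tail estimates give $g(u)\le C(1+|u|)\bar H(|u|)$. Since $m\bar H(1-\bar H)^{m-1}\le1$, the density is at most $C(1+|u|)$. For $|u|\ge\tau+1$ it is at most $mg(u)\le1$. It follows that $R$ and every $R-S_t^*$ have densities at most $C\tau/\sigma$. Differentiation also shows that the density $g^*$ of $S_{h-1}^*$ is $Cm^2/\sigma^2$-Lipschitz.

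For the lower bound, write $f(0)=Eg^*(R')$ with $R'=R-S_{h-1}^*$. By passing to subsequences, we may assume that $m$ is constant or tends to infinity.

If $m$ is constant, then $R'/\sigma$ has bounded variance and bounded density. Also, $\sigma g^*(\sigma u)$ is bounded below on compact sets of $u$ avoiding zero. Hence $\kappa\sigma\ge1/C$.

If $m\to\infty$, then $R'/(\tau\sigma)$ converges in law to $\sum_{i\ge1}\pm2^{-i/2}$. Separating even and odd $i$, as in [19], shows that this is a sum of independent uniform variables on $[-1,1]$ and $[-\sqrt2,\sqrt2]$. Thus $R'/(\tau\sigma)\in[1.01,1.04]$ with probability bounded below. On that event, $\sigma g^*(R')\ge m^{1-1.04^2-o(1)}$, which eventually exceeds $m^{-1/10}$.

Finally, $\Lambda_t(u)$ is the integral from $-u$ to $u$ of the symmetric density of $R-S_t^*$. This gives oddness and the Lipschitz bound. For $t<h-1$, that density inherits the Lipschitz constant of $g^*$. On the interval of integration it is therefore within $Cm^2(|u|+E|S_t^*|)/\sigma^2$ of $f(0)$, which gives (7). ∎

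Suppose a slot at level $t$ is tagged. Its score $Z_t$ is normal with mean $z$ and variance $v_t-d/N$. It is independent of $M_0$ and of the other scores. When the tagged slot loses, the expected vote is zero by symmetry. Summing the expected vote over all $k$ choices of the tagged slot therefore gives the odd function

$$\Psi(z)=\sum_{t<h}\Psi_t(z),\qquad\Psi_t(z)=E\,\phi_t\big(z+\sqrt{v_t-d/N}\,G\big),\qquad\phi_t=q_t\Lambda_t. \tag{8}$$

By Lemma 4, a nonzero $b$ changes this sum by $\tilde O(\kappa|b|)$.

**Lemma 5** *Let $\xi$ be a fair sign, $\theta=\xi\vartheta(U)$ and $Z=\theta+\sqrt{d/N}\,G'$. Then*

$$\big\|\Psi(Z)/(\kappa h)-\xi\psi(U)\big\|_2=o(\|\psi\|).$$

*Proof* Write $v=v_t-d/N$ and realize $S_t$ as $Z+\sqrt v\,G$. Then $\Psi_t(Z)=E[\phi_t(S_t)\mid\xi,U,Z]$. Since $q_t\le m$, Lemma 4 gives

$$\|\phi_t(S_t)\|_2\le Cm^{1/8}\kappa\sqrt m\,\|S_t^*\|_2\le Cm^{2/3}\kappa\sigma_t .$$

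If $v_t\le4$, this bounds $\|\Psi_t(Z)\|_2$ by $Cm^{2/3}\kappa$. If $v_t>4$, the oddness of $\phi_t$ gives

$$\Psi_t(z)=E\big[\phi_t(\sqrt v\,G)\,e^{-z^2/(2v)}\sinh(zG/\sqrt v)\big]. \tag{9}$$

In this case the density of $\sqrt v\,G$ is at most $C$ times that of $S_t$. The factor multiplying $\phi_t$ has second moment $\sinh(z^2/v)$, and $E\sinh(Z^2/v)\le C/v$. By Cauchy–Schwarz, every level therefore satisfies

$$\|\Psi_t(Z)\|_2\le Cm^{2/3}\kappa. \tag{10}$$

In the next two cases, all errors are in $L^2$ and uniform in $t$. We use that $m=O(h)$, so every fixed power of $m$ is $o(2^{h^{1/4}/2})$.

*Large nodes: $t\le\lambda h-h^{1/4}$.* The distribution function of $|\theta|$ is $K$-Lipschitz and takes the value $U$ at $|\theta|$. It differs from that of $|S_t|$ by at most $K\sqrt{v_t}$. Hence

$$|q_t(S_t)-mU^{m-1}|\le Km^2\big(\sqrt{v_t}+|S_t-\theta|\big).$$

Together with (7) and Jensen's inequality, this gives

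$$\Psi_t(Z)/\kappa=\theta\,mU^{m-1}+o(1).$$

*Small nodes: $\lambda h+h^{1/4}\le t\le h-h^{1/4}$.* Here

$$q_t(\sqrt v\,G)=m(2\Phi(|G|)-1)^{m-1}+O(m^2/\sqrt v).$$

By (7), it follows that $E[G\phi_t(\sqrt v\,G)]=\kappa\sqrt v\,(e_m+o(1))$. The factor multiplying $\phi_t$ in (9) is $zG/\sqrt v$ plus a remainder with second moment $\sinh(z^2/v)-z^2/v$. At $z=Z$, this second moment has expectation $O(v^{-3})$. Therefore

$$\Psi_t(Z)/\kappa=e_mZ+o(1)=e_m\theta+O\big(e_m\sqrt{d/N}\big)+o(1).$$

The two ranges contain $\lambda h+O(h^{1/4})$ and $(1-\lambda)h+O(h^{1/4})$ levels. By (10), the remaining levels contribute $O(h^{1/4}m^{2/3})=o(h)$ to $\Psi/\kappa$. The discrepancies in the two counts contribute no more than this. Finally, $(1-\lambda)e_m\sqrt{d/N}=o(\|\psi\|)$, because $\|\psi\|\ge(1-\lambda)e_m\sqrt\Delta$. ∎

**The effect of the class counts:** It remains to find the constant term of the vote.

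**Lemma 6** *The expected vote of the untagged ideal path is zero if $\bar Y=0$. In general it equals*

$$\kappa\Big[b+\tilde O(d^{-\epsilon/2})\big(\sqrt{d/N}+d^{-1/2}\big)\Big].$$

*Proof* The first statement follows from swap symmetry.

Write the expected vote from a state $\mathbf n$ at depth $t_0$ as $\kappa(M_{t_0}+r(\mathbf n))$. The function $r$ is odd and bounded by a power of $d$.

For a typical state, $M_{t_0}=\tilde O(1)$. Also, $M_0+\sum_{t<t_0}S_t^*$ has $L^2$ norm $\tilde O(1)$. The argument for (7) then shows that the expected Gaussian vote is $\kappa M_{t_0}+\tilde O(\sigma^{-2})$. By Lemmas 3 and 4, typical states satisfy

$$r(\mathbf n)=\tilde O\big(\sigma/\sqrt d+1/\sigma\big)=\tilde O(d^{-\epsilon/2}).$$

Negating all candidate columns at a level preserves their law and their gains, and negates their scores. Hence $M_t$ is a martingale and $EM_{t_0}=b$.

With fair tags, the root state and its swap satisfy the hypothesis of Lemma 2 w.o.p., by the concentration argument in Lemma 1. Apply Lemma 2 with $s=0$ and $t=t_0$. Since $r$ is odd, we obtain $Er=\tilde O(d^{-\epsilon/2})(\sqrt{d/N}+d^{-1/2})$. ∎

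**Proof of Theorem 2:** Let $F$ be the expectation of $F_T(x)$ over the trees. Let $F^\circ$ be the expected vote when the slots are filled by a uniform tuple $I$ of $k$ distinct attributes. Independent uniform draws are all distinct except with probability at most $k^2/d$. Thus $|F-F^\circ|=\tilde O(1/d)$ pointwise. For the same reason, $EF^\circ$ is within $\tilde O(1/d)$ of the expected vote in Lemma 6.

Write $F^\circ=E_If_I$, where $|f_I|\le1$ and $f_I$ depends only on the columns in $I$. In the Hoeffding decomposition with respect to the independent columns, the component $f_I^J$ vanishes unless $J\subseteq I$. By Cauchy–Schwarz,

$$\|(F^\circ)^J\|_2^2\le P[J\subseteq I]\;E_I\|f_I^J\|_2^2\le(k/d)^{|J|}E_I\|f_I^J\|_2^2 .$$

This is a nonadaptive version of the revealment argument in [18]. Summing over $|J|\ge2$ gives

$$\Big\|F^\circ-EF^\circ-\frac1d\sum_jH_j\Big\|_2\le\frac kd,\qquad H_j=d\,\big(E[F^\circ\mid A_j]-EF^\circ\big). \tag{11}$$

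Attribute $j$ occupies each slot with probability $1/d$. Up to $\tilde O(1/d)$, the variable $H_j$ is therefore the centered sum, over all slots, of the expected ideal vote with that slot tagged by $A_j$.

Let $U_j$ be uniform on $((j-1)/d,j/d]$. By KMT, $\frac{\sqrt d}N\sum_iY_iA_{ij}$ is w.o.p. within $\tilde O(d^{-1/2})$ of

$$z_j=x_j\vartheta(U_j)+\sqrt{d/N}\,G.$$

Since $E\Psi(z_j)=0$, Lemma 3(b) and (8) give

$$\|H_j-\Psi(z_j)\|_2=\tilde O(d^{-1/2}+\kappa|b|).$$

Now $1/(\kappa\sqrt d)=\tilde O(d^{-\epsilon/2})$ and $b=\tilde O(\omega/\sqrt d)$, and $\psi$ is $\tilde O(1)$-Lipschitz. Lemma 5 therefore yields

$$\frac1d\sum_jE\Big(\frac{H_j}{\kappa h}-x_j\psi(j/d)\Big)^2=o\big((\|\psi\|+\omega)^2\big).$$

The variables inside the squares are independent and centered. Their sum divided by $\sqrt d$ thus has $L^2$ norm $o(\|\psi\|+\omega)$.

By Lemma 6, $\frac{\sqrt d}{\kappa h}EF^\circ=\beta+o(1+\omega)$. By (1) and Lemma 4, the finite number of trees contributes

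$$\frac{\sqrt d}{\kappa h}\|F_T-F\|_2\le\frac{\sqrt d}{\kappa h\sqrt T}=O(m^{1/10}/h)=o(1).$$

Together with (11), these estimates prove (3) in $L^2$ for uniform $x$, uniformly over the allowed label vectors.

The law of a test input of class $y$ has density $\prod_j\big(1+yx_j\vartheta(j/d)/\sqrt d\big)$ relative to the uniform law. Its second moment is at most $e^{K^2}$. By Cauchy–Schwarz, the remainder is $o_P(\|\psi\|+\omega)$ under the true law as well. ∎

**Proof of Theorem 1:** Given the test label $y$, the sum $d^{-1/2}\sum_j\psi(j/d)X_j$ is independent of the training set and the trees. By the Berry–Esseen theorem, its law is within $o(1)$ of $\mathcal N(y\langle\vartheta,\psi\rangle,\|\psi\|^2)$ in Kolmogorov distance.

Pass to a subsequence on which $\omega/\|\psi\|$ is bounded or tends to infinity. In the first case, the remainder in (3) is $o_P(\|\psi\|)$. Markov's inequality, applied to its conditional tail probabilities, gives $GE(\zeta)-\mathcal E(\beta)\to0$ in probability.

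In the second case, $\beta/\omega=\sqrt N\,\bar Y$ is asymptotically standard normal, so $\beta$ dominates (3). The classifier is then asymptotically constant, and both $GE(\zeta)$ and $\mathcal E(\beta)$ tend to $1/2$ in probability.

The moment formula is immediate for balanced samples. For i.i.d. samples it follows from the Berry–Esseen theorem for $\sqrt N\,\bar Y$, since $\mathcal E^p$ has total variation at most $p$. ∎

## 4 Learning Curves

We now hold the leaf size fixed as a function of $d$ and vary the sample size. Let $\bar q_m$ and $s_m^2$ be the mean and variance of $mu^{m-1}$ under the probability measure $\vartheta(u)^2\,du/\Delta$. Substituting (2) into Theorem 1 gives

$$\mathcal E(0)=\Phi\Big(-\sqrt{\frac{\Delta}{1+\chi^2}}\Big),\qquad\chi=\frac{\lambda s_m}{\lambda\bar q_m+(1-\lambda)e_m}. \tag{12}$$

**Corollary 1** *In the setting of Theorem 1, let $N_h=d^{\gamma+o(1)}$ with $0<\gamma<1$, and let $N=d^{\alpha+o(1)}$ with $\alpha\ge1$. For balanced samples, the following limits hold in probability.*

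1. *For $m=1$, the error tends to the limiting Bayes error $\Phi(-\sqrt\Delta)$ for every $\alpha$.*
2. *For each fixed $m\ge2$, the limiting error is $\Phi(-\sqrt\Delta)$ at $\alpha=1$ and is strictly increasing in $\alpha$.*
3. *For $m=\lfloor\log_2d+1\rfloor$, the error tends to $\Phi(-\sqrt\Delta)$ if $\log(N/d)\ll\sqrt{\log d}\,\log\log d$. It tends to $1/2$ if $\log(N/d)\gg\sqrt{\log d}\,\log\log d$, and in particular for every $\alpha>1$.*

*For i.i.d. samples, the following hold.*

4. *The limits are as above for $\alpha>2$, and equal $1/2$ for $\alpha<2$. If $m$ is fixed and $N\asymp d^2/\log^2d$, the variance of the error stays bounded away from zero.*
5. *For every $\eta>0$ there are a profile $\vartheta$, a fixed $m$ and an $\alpha>3$ such that the limiting error is below $\eta$ at $N=d^3$ and above $1/2-\eta$ at $N=\lceil d^\alpha\rceil$.*

*Proof* We have $\lambda\to(\alpha-1)/(\alpha-\gamma)$, which increases strictly from $0$ towards $1$. Now $s_1=0$, while for $m\ge2$ we have $s_m>0$ and $\chi$ is strictly increasing in $\lambda$. This proves 1 and 2.

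As $m\to\infty$, we have $\bar q_m\asymp1$, $s_m\asymp\sqrt m$ and $e_m\sim2\ln m$. So $\chi\asymp\lambda\sqrt m/\ln m$ whenever $\lambda$ is bounded away from $1$. This proves 3.

For 4, $\omega/\|\psi\|$ tends to zero if $\alpha>2$ and to infinity if $\alpha<2$. In the remaining case, $\omega\asymp1$. Every subsequential limit law is then that of $\mathcal E(\omega_0G)$ for some $\omega_0>0$. It is nondegenerate, because $\mathcal E$ is continuous with $\mathcal E(0)<1/2=\mathcal E(\infty)$.

For 5, note that $\chi$ is unchanged when $\vartheta$ is multiplied by a constant. It has order $\sqrt m/\ln m$ at $\alpha=3$, and its limit as $\alpha\to\infty$ has order $\sqrt m$. Take $m$ large, scale $\vartheta$ so that $\sqrt\Delta$ is the geometric mean of these two values, and then take $\alpha$ large. ∎

The increase does not require the trees to grow taller. If $h$ is held fixed while $N$ increases within (1), then $\lambda$ again increases, and so does (12).

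As an example, take $\vartheta(u)=3u$. As $\lambda\to1$, formula (12) becomes $\Phi\big(-3\sqrt{2m+1}/(m+2)\big)$. Table 1 evaluates the two ends of the curve.

**Table 1** Limiting error for balanced samples and $\vartheta(u)=3u$, computed from (12).

| | $m=1$ | $m=2$ | $m=10$ | $m=30$ | $m=\lfloor\log_2d+1\rfloor$ |
|---|---|---|---|---|---|
| $N\asymp d\log d$ | 0.042 | 0.042 | 0.042 | 0.042 | 0.042 |
| $N=d^\alpha$, $\alpha\to\infty$ | 0.042 | 0.047 | 0.126 | 0.232 | 0.500 |

## 5 Discussion

We have found the limiting moments of the generalization error for random decision tree ensembles and greedy random forests on many weak attributes. In this model, sampling noise is what keeps a greedy forest using its attributes evenly. Additional data removes that noise from the upper levels of the trees, and the vote overweights the strongest attributes. The question in [3] thus has a precise answer here: the random model is strictly better once $N\ge d^{1+\epsilon}$ for balanced samples, or $N\ge d^{2+\epsilon}$ for i.i.d. samples, within the range (1).

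The error must eventually come down again if the trees are allowed to use all attributes. For fixed $d$, $h=d$ and $N\to\infty$, every tree is the majority rule on the full contingency table, which is consistent. We have not located this second descent.

Our theorems do not cover fully grown trees, the common choice $m=\sqrt d$, thresholds optimized over continuous attributes, or attributes that are dependent given the class. They are asymptotic, some error terms decay only as powers of $\log d$, and we report no experiments. The case of fully grown trees seems the most interesting next step, since their last splits involve too few rows for the Gaussian path to apply.
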